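# Convexifying the Worst-Case Violation Probability in Wasserstein Chance-Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributionally robust chance-constrained programming (**DRCCP**) over 1-Wasserstein balls, under the two uncertainty types considered by Ji and Lejeune. For uncertain probabilities, we give an exact polynomial-size mixed-integer linear programming (MILP) formulation of individual and joint constraints. Its relaxation is the convex hull in the scenario indicators and the risk level. With random right-hand sides, the hull also covers the row activities, taken in a box. For a continuum of realizations in a polytope, we give an exact polynomial-size MILP that retains the support, provided that the decisions are bounded and those multiplying random coefficients are integer. With random right-hand sides, its relaxation comes within a factor $1+\delta$ in risk of the convex hull, at a size polynomial in $1/\delta$. Three limits accompany these results. If the risk level is fixed before the hull is taken, exponential size can be necessary. Unless P = NP, the dependence on $1/\delta$ cannot be made polylogarithmic for general polytopes, and no constant factor is attainable in polynomial time for a random technology vector.

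*Key words:* Distributionally Robust Optimization, Chance-Constrained Programming, Wasserstein Metric, Convex Envelope, Mixed-Integer Programming

---

## 1. Introduction

### 1.1. Problem Setting

An exact mixed-integer formulation describes the feasible decisions of a problem, but the bounds available to a solver come from its continuous relaxation. This paper determines how strong that relaxation can be made for

$$\textbf{DRCCP:}\quad \min_{x\in\mathcal X}\ g(x)\quad\text{s.t.}\quad \rho(x):=\sup_{\mathbb P\in\mathcal D_W}\mathbb P\{\xi:\ h_t(x,\xi)<0\ \text{for some } t\in\mathcal T\}\le\epsilon. \tag{1}$$

Here $\epsilon\in(0,1)$, $\mathcal X\subset\mathbb R^M$ is a bounded mixed-integer polyhedron, and each $h_t$ is affine in $x$ and affine in $\xi$. The set $\mathcal D_W$ consists of the distributions on a compact support $\Omega\subset\mathbb R^n$ whose 1-Wasserstein distance from $\sum_{i=1}^Np_i\delta_{\xi_i^0}$ is at most $\theta>0$. The samples $\xi^0_i$ lie in $\Omega$ and have weights $p_i>0$. Distances are measured in the $l_1$ norm.

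Following Ji and Lejeune (2021), we distinguish two uncertainty types:

1. *Uncertain probabilities:* $\Omega=\{\xi_1^0,\dots,\xi_N^0\}$.
2. *Continuum of realizations:* $\Omega$ is a polytope.

We also distinguish two functional forms:

1. *Random right-hand side:* the inequalities read $y\ge B\xi$, where the activity vector $y=Ax$ lies in a known box $Y=[L,U]\subset\mathbb R^T$. We then write $\rho(y)$.
2. *Random technology vector:* the coefficients of $x$ depend on $\xi$.

### 1.2. Literature Review

For uncertain probabilities, Ji and Lejeune (2021, Theorems 1 and 11) give exact MILP formulations. Wang et al. (2022) and Pathy and Rahimian (2025) derive valid inequalities for finite-support models.

For a continuum of realizations, Ji and Lejeune give a mixed-integer second-order cone formulation for one random right-hand side (their Theorem 5). For a random technology vector they give relaxations, stated to be exact for bounded integer decisions (their Theorems 8 and 9 and Lemma 3). These derivations set the multipliers of the support constraints to zero, so the resulting formulations do not involve $\Omega$. The exact formulations of Xie (2021) and Chen et al. (2024) take $\Omega=\mathbb R^n$. Exact formulations with a convex support appear in Gu and Wang (2021) and Arrigo et al. (2022), but they contain nonconvex terms.

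The strongest formulations we know for $\Omega=\mathbb R^n$ are those of Ho-Nguyen et al. (2022, 2023), with their mixing and path inequalities. Jiang and Xie (2025) add variable fixing, and Yang et al. (2026) add stronger quantile cuts in a contextual model. Xie and Ahmed (2020) use convex relaxations to obtain bicriteria guarantees for covering problems. For $\theta=0$, the convex hull of the joint mixing set is known (Kılınç-Karzan et al. 2022). We know of no earlier description of the convex envelope of $\rho$ for joint constraints with $\theta>0$.

### 1.3. Contributions, Structure, and Notations

1. **Uncertain probabilities.** Theorem 1 gives an exact polynomial-size formulation with $N$ binary variables $w$. Its relaxation is the convex hull in $(w,\epsilon)$. The relaxation of Ji and Lejeune can miss this hull by a factor of order $\log(1/\epsilon)$ in risk (Proposition 1). For random right-hand sides, Theorem 2 gives the hull in $(y,w,\epsilon)$.
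2. **Continuum of realizations.** Theorem 3 gives an exact MILP for joint constraints over any polytope, when the decisions multiplying $\xi$ are integer. For random right-hand sides, Theorem 4 brings its relaxation within a factor $1+\delta$ in risk of the hull in $(y,\epsilon)$. On a family with $T$ rows, fixed $\epsilon$ and optimal value $2T$, the new bound is at least $2T-1$. The bound of Ho-Nguyen et al. (2022), with all their inequalities, is at most $2$ (Proposition 2).
3. **Limits.** Propositions 3–5 establish the three limits stated in the abstract.

All our hulls treat $\epsilon$ as a coordinate, and the formulations are then used at the prescribed value of $\epsilon$. The hulls do not account for the constraints of $\mathcal X$ beyond the box $Y$. Existing cuts in the same variables, including those whose coefficients depend on $\epsilon$, can still be added.

The key observation is that $\rho$ is a minimum of polynomially many ordinary violation probabilities of artificial scenarios, each shifted by a constant. This holds exactly for uncertain probabilities and up to a factor $1+\delta$ for a continuum. We convexify this minimum with classical tools: threshold rounding (Lovász 1983), mixing sets (Luedtke et al. 2010), and unions of polyhedra (Balas 1998). Enumerating a dual multiplier is an idea from robust 0–1 programming (Bertsimas and Sim 2003), where Atamtürk (2006) combines it with such a union.

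Section 2 contains preliminaries. Sections 3 and 4 treat the two uncertainty types, and Section 5 proves the limits.

**Notation.** We write $\mathcal N=\{1,\dots,N\}$, $\mathcal T=\{1,\dots,T\}$ and $a^+=\max\{a,0\}$. The all-ones vector is $e$, and $e_t$ is a coordinate vector. The *size* of a system is its number of variables and constraints. Data are rational in statements about running time.

## 2. Preliminaries on the Worst-Case Probability

The following lemma is known (Blanchet and Murthy 2019, Gao and Kleywegt 2023, Chen et al. 2024). We prove it because we need the details in (ii).

**LEMMA 1.** *(Worst-Case Probability)* *Let $V\subseteq\Omega$ be a nonempty Borel set, $d_i=\inf_{\xi\in V}\|\xi-\xi_i^0\|$, and*

$$F(\lambda)=\lambda\theta+\sum_{i\in\mathcal N}p_i(1-\lambda d_i)^+ .$$

*Then $\rho_V:=\sup_{\mathbb P\in\mathcal D_W}\mathbb P(V)=\min_{\lambda\ge0}F(\lambda)$. Moreover, one of the following holds:*

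*(i) $\rho_V=F(0)=1$.*

*(ii) $\rho_V<1$, and there is $\kappa^*\in\{d_1,\dots,d_N\}$ with $\kappa^*>\theta$ and $\rho_V=F(1/\kappa^*)\ge\sum_{i:d_i<\kappa^*}p_i$.*

*Proof.* A transport plan that sends a fraction $\alpha_i$ of sample $i$ into $V$ costs at least $\sum_ip_i\alpha_id_i$. Conversely, suppose this sum is at most $\theta$, and let $\gamma\in(0,1)$. Moving mass $\gamma p_i\alpha_i$ to a point of $V$ within distance $d_i+(1-\gamma)\theta$ of $\xi_i^0$, for every $i$, costs at most $\theta$. Hence

$$\rho_V=\max\Big\{\sum_ip_i\alpha_i:\ \sum_ip_i\alpha_id_i\le\theta,\ \alpha\in[0,1]^N\Big\}.$$

Weak duality gives $\rho_V\le F(\lambda)$ for all $\lambda\ge0$. If $\sum_ip_id_i\le\theta$, then (i) holds.

Otherwise, let $\kappa^*$ be the least value among the $d_i$ with $\sum_{i:d_i\le\kappa^*}p_id_i>\theta$. Then $\kappa^*>\theta$. Set $\alpha_i=1$ if $d_i<\kappa^*$ and $\alpha_i=0$ if $d_i>\kappa^*$. Give the remaining $\alpha_i$ the common value in $[0,1)$ that exhausts the budget. With $\lambda=1/\kappa^*$,

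$$\sum_ip_i\alpha_i=\lambda\theta+\sum_ip_i\alpha_i(1-\lambda d_i)=F(\lambda).$$

So $\alpha$ is optimal and (ii) holds. □

We apply Lemma 1 to the set $V$ of unsafe realizations of a decision. If that set is empty, then $\rho=0$.

**DEFINITION 1.** *(Tightness)* Let $f\ge0$ be a function on a box, let $\operatorname{epi}f=\{(y,\epsilon):f(y)\le\epsilon\}$, and let $\gamma\ge1$. A linear system is *$\gamma$-tight for $f$* if its projection $\Pi$ onto $(y,\epsilon)$ satisfies

$$\operatorname{conv}\operatorname{epi}f\ \subseteq\ \Pi\ \subseteq\ \{(y,\epsilon):(y,\gamma\epsilon)\in\operatorname{conv}\operatorname{epi}f\}.$$

A 1-tight system describes the convex envelope $\operatorname{vex}f$. It therefore implies every convex inequality in $(y,\epsilon)$ that is valid for $\operatorname{epi}f$. We shall use the fact that $(y,\epsilon)\in\operatorname{conv}\operatorname{epi}f$ exactly when some finitely supported random $\tilde y$ has $\mathbb E\tilde y=y$ and $\mathbb Ef(\tilde y)\le\epsilon$.

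## 3. Formulations for Uncertain Probabilities

Let $c_{ij}=\|\xi_i^0-\xi_j^0\|$ and $\Lambda=\{0\}\cup\{1/c_{ij}:c_{ij}>0\}$, so that $|\Lambda|\le N^2$. For $w\in\{0,1\}^N$, let $\varphi(w)$ be the worst-case probability of $\{\xi_j^0:w_j=1\}$. By Lemma 1,

$$\varphi(w)=\min_{\lambda\in\Lambda}F_\lambda(w),\qquad F_\lambda(w)=\lambda\theta+\sum_ip_i\max_j\,(1-\lambda c_{ij})^+w_j. \tag{2}$$

This also holds at $w=0$, because $0\in\Lambda$.

For each $i$, list the atoms as $j(i,1),\dots,j(i,N)$ in nondecreasing order of $c_{ij}$. Define

$$a^\lambda_{is}=(1-\lambda c_{i,j(i,s)})^+,\qquad a^\lambda_{i,N+1}=0,\qquad q^\lambda_{is}=p_i(a^\lambda_{is}-a^\lambda_{i,s+1})\ge0.$$

Telescoping gives, for binary $w$,

$$F_\lambda(w)=\lambda\theta+\sum_{i,s\in\mathcal N}q^\lambda_{is}\max_{s'\le s}w_{j(i,s')}. \tag{3}$$

Thus the pair $(i,s)$ acts as a scenario of weight $q_{is}^\lambda$. It fails when one of the $s$ atoms nearest to $\xi^0_i$ fails.

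**THEOREM 1.** *(Convex Hull for Uncertain Probabilities)* *Let $E=\{(w,\epsilon)\in\{0,1\}^N\times\mathbb R:\varphi(w)\le\epsilon\}$. Consider the linear system $\mathcal Z^{UP}$, of size $O(|\Lambda|N^2)$:*

$$\sum_{\lambda\in\Lambda}\mu^\lambda=1,\qquad \sum_{\lambda\in\Lambda}w^\lambda=w, \tag{4a}$$

$$\sum_{\lambda\in\Lambda}\Big(\lambda\theta\,\mu^\lambda+\sum_{i,s}q^\lambda_{is}v^\lambda_{is}\Big)\le\epsilon, \tag{4b}$$

$$0\le w^\lambda_{j(i,s)}\le v^\lambda_{is},\qquad v^\lambda_{i1}\le\dots\le v^\lambda_{iN}\le\mu^\lambda,\qquad \forall i,s\in\mathcal N,\ \lambda\in\Lambda. \tag{4c}$$

*Its projection onto $(w,\epsilon)$ is $\operatorname{conv}E$. In particular, for binary $w$ the system is feasible if and only if $\varphi(w)\le\epsilon$.*

*Proof.* Given $(w,\epsilon)\in E$, choose $\lambda$ attaining the minimum in (2). Set $\mu^\lambda=1$, $w^\lambda=w$ and $v^\lambda_{is}=\max_{s'\le s}w_{j(i,s')}$. Set the variables with any other superscript to zero. By (3), this solves (4). The projection is convex, so it contains $\operatorname{conv}E$.

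Conversely, take a solution of (4). If $\mu^\lambda=0$, then $w^\lambda$ and $v^\lambda$ vanish. Draw $\lambda$ with probability $\mu^\lambda$, and draw $\tau$ independently and uniformly from $(0,1)$. Put

$$\tilde w_j=\mathbb 1\{w^\lambda_j>\tau\mu^\lambda\},\qquad \tilde v_{is}=\mathbb 1\{v^\lambda_{is}>\tau\mu^\lambda\}.$$

By (4c), $\tilde v_{is}\ge\max_{s'\le s}\tilde w_{j(i,s')}$. Equations (2) and (3) then give

$$\varphi(\tilde w)\le\lambda\theta+\sum_{i,s}q^\lambda_{is}\tilde v_{is}.$$

Taking expectations and using (4a)–(4b), we obtain $\mathbb E\tilde w=w$ and $\mathbb E\varphi(\tilde w)\le\epsilon$. Hence $(w,\epsilon)\in\operatorname{conv}E$.

If $w$ is binary, it is a vertex of the cube, so $\tilde w=w$ almost surely. □

We next compare (4) with constraints (8a)–(8c) of Ji and Lejeune (2021), including the pairs $i=j$ as in their proof. By linear programming duality, the relaxation of those constraints is $R(w)\le\epsilon$. Here $R(w)$ is the largest value of $\sum_jp'_jw_j$ over probability vectors $p'$ in the ball.

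**PROPOSITION 1.** *(Gap of the Earlier Relaxation)* *For $w\in[0,1]^N$ with $R(w)>0$,*

$$R(w)\le\operatorname{vex}\varphi(w)\le R(w)\big(1+\ln(1/R(w))\big).$$

*For every $k\ge2$, there is an instance on the real line with $N=2^k$ equally weighted samples, and a point $\bar w$, such that $R(\bar w)\le3/N$ and $\operatorname{vex}\varphi(\bar w)\ge k/(2N)$.*

*Proof.* The function $R$ is convex and agrees with $\varphi$ on binary vectors, which gives the first inequality. Markov's inequality gives $\varphi(\mathbb 1\{w>\tau\})\le\min\{1,R(w)/\tau\}$. Integrating over $\tau\in(0,1)$ gives the second.

For the example, place sample $j$ at $2^j\theta$ for $j\le k$, and all other samples at $0$. The origin carries mass at least $1/2$, and moving mass $2^{-j}$ from it to sample $j$ costs $\theta$. For binary $w$, therefore,

$$\varphi(w)\ge\max_{j\le k}2^{-j}w_j\ge\sum_{j\le k}2^{-j-1}w_j.$$

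This linear bound also holds for $\operatorname{vex}\varphi$. At $\bar w_j=\xi_j^0/(N\theta)$ it equals $k/(2N)$.

The function $\xi\mapsto\xi/(N\theta)$ has empirical mean below $2/N$ and Lipschitz constant $1/(N\theta)$. Hence $R(\bar w)\le3/N$. □

### 3.1. Random Right-Hand Side

To include the activities in the hull, we use a bounded version of the extended formulation of the mixing set (Luedtke et al. 2010).

Let $\zeta=(\zeta_1,\dots,\zeta_J)$ be a list of vectors in $\mathbb R^T$. For each row $t$, order them as $k(t,1),\dots,k(t,J)$ by nondecreasing $t$-th coordinate. Put $z_{t0}=L_t$ and $z_{tr}=\max\{L_t,\zeta_{k(t,r),t}\}$. Let $\mathcal M(\zeta)$ be the cone of triples $(y,w,\mu)$ for which some $u$ satisfies, for all $t$ and $r$,

$$\mu\ge u_{t1}\ge\dots\ge u_{tJ}\ge0,\qquad u_{tr}=0\ \text{ if } z_{tr}>U_t, \tag{5a}$$

$$\mu-u_{tr}\le w_{k(t,r)}\le\mu, \tag{5b}$$

$$L_t\mu+\sum_{r=1}^J(z_{tr}-z_{t,r-1})u_{tr}\le y_t\le U_t\mu. \tag{5c}$$

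This system has size $O(JT)$. If $\mu=0$, it forces $y=0$ and $w=0$.

**LEMMA 2.** *(Simultaneous Rounding)*

*(i) If $y\in Y$, $w$ is binary, and $y\ge\zeta_k$ whenever $w_k=0$, then $(y,w,1)\in\mathcal M(\zeta)$.*

*(ii) If $(y,w,1)\in\mathcal M(\zeta)$, there is a step function $\tau\mapsto y^\tau\in Y$ on $(0,1)$ with $\int_0^1y^\tau d\tau=y$ and with $y^\tau\ge\zeta_k$ whenever $w_k\le\tau$.*

*Proof.* For (i), take $u_{tr}=\mathbb 1\{y_t\ge z_{tr}\}$.

For (ii), let $\ell_t(u)$ denote the left side of (5c), and write $y_t=(1-\gamma_t)\ell_t(u)+\gamma_tU_t$ with $\gamma_t\in[0,1]$. Set

$$u^\tau_{tr}=\mathbb 1\{u_{tr}\ge1-\tau\},\qquad y_t^\tau=(1-\gamma_t)\ell_t(u^\tau)+\gamma_tU_t.$$

By (5a), $\ell_t(u^\tau)=z_{tr}$ for the last $r$ with $u^\tau_{tr}=1$, taking $r=0$ if there is none. This value lies in $[L_t,U_t]$, so $y^\tau\in Y$. Since $\int u^\tau d\tau=u$, we have $\int y^\tau d\tau=y$.

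If $w_{k(t,r)}\le\tau$, then (5b) gives $u^\tau_{tr}=1$. Hence $y^\tau_t\ge z_{tr}\ge\zeta_{k(t,r),t}$. □

**THEOREM 2.** *(Convex Hull with Random Right-Hand Side)* *Let*

$$E_R=\{(y,w,\epsilon):\ y\in Y,\ (w,\epsilon)\in E,\ y\ge B\xi_j^0\ \text{whenever } w_j=0\}.$$

*Let $\mathcal Z_R^{UP}$ consist of (4) together with*

$$y=\sum_{\lambda\in\Lambda}y^\lambda,\qquad (y^\lambda,w^\lambda,\mu^\lambda)\in\mathcal M(B\xi_1^0,\dots,B\xi_N^0),\quad\forall\lambda\in\Lambda. \tag{6}$$

*This system has size $O(|\Lambda|N(N+T))$, and its projection onto $(y,w,\epsilon)$ is $\operatorname{conv}E_R$. It is 1-tight for $\rho$. With $w$ binary, it is an exact formulation of the constraints $y\in Y$, $\rho(y)\le\epsilon$.*

*Proof.* Given a point of $E_R$, use the solution constructed in Theorem 1. Set $y^\lambda=y$ for the chosen $\lambda$ and $y^\lambda=0$ otherwise. Lemma 2(i) gives (6).

Conversely, draw $\lambda$, $\tau$ and $\tilde w$ as in the proof of Theorem 1. Apply Lemma 2(ii) to $(y^\lambda/\mu^\lambda,w^\lambda/\mu^\lambda,1)$, and let $\tilde y$ be the value of the step function at the same $\tau$. Then $\tilde y\ge B\xi^0_j$ whenever $\tilde w_j=0$, so $(\tilde y,\tilde w,\varphi(\tilde w))\in E_R$. Also $\mathbb E(\tilde y,\tilde w)=(y,w)$ and $\mathbb E\varphi(\tilde w)\le\epsilon$. This proves the hull statement.

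Since $\varphi$ is nondecreasing, $E_R$ projects onto $\operatorname{epi}\rho$, which gives 1-tightness. If $w$ is binary, then $\tilde w=w$ almost surely. The section of $E_R$ at a fixed $w$ is convex, so $(y,w,\epsilon)\in E_R$. □

**COROLLARY 1.** *(Risk Levels with No Integrality Gap)* *Assume uncertain probabilities and random right-hand sides. For $\bar g\in\mathbb R^T$ and $\pi\ge0$, a minimizer $y^*$ of $\bar g^Ty+\pi\rho(y)$ over $Y$ can be found in polynomial time. At $\epsilon=\rho(y^*)$, the linear program $\min\bar g^Ty$ over $\mathcal Z^{UP}_R$ has the same value as $\min\{\bar g^Ty:y\in Y,\ \rho(y)\le\epsilon\}$.*

*Proof.* Minimize $\bar g^Ty+\pi\epsilon$ over $\mathcal Z_R^{UP}$ and round as above. The rounding has polynomially many outcomes, and each one of positive probability is optimal. The inequality $\bar g^Ty+\pi\epsilon\ge\bar g^Ty^*+\pi\rho(y^*)$ is valid for the hull, which gives the second claim. □

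### 3.2. Random Technology Vector

Theorem 1 does not depend on the functions $h_t$. Choose $K$ such that $h_t(x,\xi_j^0)\ge-K$ on $\mathcal X$ for all $j$ and $t$. Since $\varphi$ is nondecreasing, system (4) together with

$$h_t(x,\xi_j^0)\ge-Kw_j,\qquad w_j\in\{0,1\},\qquad\forall j\in\mathcal N,\ t\in\mathcal T,$$

is an exact formulation of (1). It has $N$ additional binary variables for any number of rows. The hull statement concerns $(w,\epsilon)$ only, and Proposition 5 rules out an efficient extension to $x$ unless P = NP.

## 4. Formulations for a Continuum of Realizations

The support cannot be dropped in general. Take $\Omega=[0,1]$, one sample at $0$, and $\theta>\epsilon$. Then $y=1$ satisfies the chance constraint on $y\ge\xi$, whereas the model with $\Omega=\mathbb R$ requires $y\ge\theta/\epsilon>1$.

Our exact formulation computes the worst realization near each sample through complementarity conditions, as in bilevel programming (Fortuny-Amat and McCarl 1981). Let $D\ge\theta$ bound the diameter of $\Omega$, and write $h_t(x,\xi)=\alpha_t(x)^T\xi+\beta_t(x)$. For $r\ge0$, write the nonempty polytope

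$$\{\omega=(\xi,\eta):\ \xi\in\Omega,\ -\eta\le\xi-\xi_i^0\le\eta,\ e^T\eta\le r\}$$

as $\{\omega:G\omega\le f_i(r)\}$, where $f_i$ is affine in $r$.

**THEOREM 3.** *(Exact MILP with Polytopal Support)* *Suppose that every component of $x$ on which some $\alpha_t$ depends is integer on $\mathcal X$. Let $\bar\kappa=\max\{D,\theta/\epsilon\}$. For a constant $K$ computable in polynomial time, a point $x\in\mathcal X$ satisfies $\rho(x)\le\epsilon$ if and only if the following system has a solution with $w$ and $z^{it}$ binary and $\omega^{it}=(\xi^{it},\eta^{it})$, for all $i\in\mathcal N$ and $t\in\mathcal T$:*

$$\epsilon\kappa-\sum_{j\in\mathcal N}p_j(\kappa-r_j)\ge\theta,\qquad 0\le r_i\le\kappa\le\bar\kappa,\qquad r_i\le\bar\kappa(1-w_i), \tag{7a}$$

$$G^T\pi^{it}=-(\alpha_t(x),0),\qquad 0\le\pi^{it}\le Kz^{it}, \tag{7b}$$

$$0\le f_i(r_i)-G\omega^{it}\le K(e-z^{it}), \tag{7c}$$

$$\alpha_t(x)^T\xi^{it}+\beta_t(x)\ge-Kw_i. \tag{7d}$$

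*System (7) can be written as an MILP in polynomial time.*

*Proof.* Consider the linear program $\min\{\alpha_t(x)^T\xi:G\omega\le f_i(r_i)\}$. Constraints (7b)–(7c) impose primal feasibility, dual feasibility and complementarity, so they force $\omega^{it}$ to be optimal.

Conversely, this program has an optimal solution and an optimal basic dual solution. Cramer's rule bounds the latter uniformly over $x\in\mathcal X$. Choose $K$ to exceed this bound, all primal slacks for $r_i\le\bar\kappa$, and $|h_t|$ on $\mathcal X\times\Omega$. Then (7b)–(7d) are solvable exactly when, for each $i$, either $w_i=1$ or every point of $\Omega$ within distance $r_i$ of $\xi_i^0$ is safe.

If the unsafe set $V$ is empty, then $\rho(x)=0$, and $\kappa=r_i=\theta/\epsilon$, $w=0$ gives a solution. Assume from now on that $V\neq\emptyset$.

Suppose (7) holds. Then $\kappa>0$ and $r_i\le d_i$ for all $i$. Hence

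$$\rho(x)\le F(1/\kappa)\le\theta/\kappa+\sum_ip_i(1-r_i/\kappa)\le\epsilon.$$

Now suppose $\rho(x)\le\epsilon$. Take $\kappa=\kappa^*\le D$ from Lemma 1(ii), $r_i=\min\{d_i,\kappa\}$ and $w_i=\mathbb 1\{r_i=0\}$. Then (7a) holds. Let $r_i>0$, and suppose that some $\xi\in V$ has $\|\xi-\xi_i^0\|\le r_i$. Since $\Omega$ is convex and $V$ is relatively open in $\Omega$, a small move toward $\xi^0_i$ stays in $V$. This contradicts $d_i\ge r_i$. So (7b)–(7d) are solvable.

The only nonlinear terms are the products, in (7d), of a bounded integer variable and a bounded continuous one. Binary expansion and the inequalities of McCormick (1976) linearize them exactly. □

### 4.1. Random Right-Hand Side

Here the $\alpha_t$ are constant, so Theorem 3 applies to continuous decisions. We now strengthen its relaxation using continuous variables only. Define $\psi_i(r)\in\mathbb R^T$ by

$$\psi_i(r)_t=\max\{(B\xi)_t:\ \xi\in\Omega,\ \|\xi-\xi_i^0\|\le r\}.$$

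Each $\psi_i$ is nondecreasing. If $d_i$ is the distance from $\xi^0_i$ to the unsafe set of $y$, then

$$d_i>r\ \Longrightarrow\ y\ge\psi_i(r)\ \Longrightarrow\ d_i\ge r. \tag{8}$$

Fix $\delta\in(0,1]$, and let $Q=\lceil2/\delta\rceil$ and $\kappa_m=\theta(1+1/Q)^m$. Let $\bar m$ be the least $m\ge0$ with $\kappa_{m+1}\ge D$, and let $I=\{0,\dots,\bar m,\infty\}$. Each $m\in I$ has a list $\zeta^m$ of scenarios with weights $q^m$:

- For finite $m$, the scenarios are $\psi_i(l\kappa_m/Q)$, with weight $p_i/Q$, for $i\in\mathcal N$ and $l=1,\dots,Q$.
- For $m=\infty$, the only scenario is $(\max_{\xi\in\Omega}(B\xi)_t)_{t\in\mathcal T}$, with weight $1$. We set $\theta/\kappa_\infty=0$.

Define

$$\rho_m(y)=\theta/\kappa_m+\sum_kq_k^m\,\mathbb 1\{y\not\ge\zeta^m_k\}.$$

**LEMMA 3.** *(Reduction to Ordinary Violation Probabilities)* *For every compact $\Omega$ and every $y$,*

$$\rho(y)\le\min_{m\in I}\rho_m(y)\le(1+\delta)\rho(y).$$

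*Proof.* If the unsafe set is empty, then $\rho(y)=\rho_\infty(y)=0$ and the claim holds. Otherwise $\rho_\infty(y)=1\ge\rho(y)$.

For finite $m$, let $n_i$ be the number of indices $l$ with $y\ge\psi_i(l\kappa_m/Q)$. These indices are $1,\dots,n_i$, so (8) gives $n_i/Q\le d_i/\kappa_m$. Hence

$$\rho_m(y)=\theta/\kappa_m+\sum_ip_i(1-n_i/Q)\ge F(1/\kappa_m)\ge\rho(y).$$

If $\rho(y)=1$, the upper bound follows from $m=\infty$. Otherwise take $\kappa^*\in(\theta,D]$ from Lemma 1(ii), and choose $m$ with $\kappa_m<\kappa^*\le\kappa_{m+1}$. By (8), $n_i=Q$ if $d_i>\kappa_m$, and $n_i\ge Qd_i/\kappa_m-1$ otherwise. Therefore

$$\rho_m(y)\le F(1/\kappa_m)+\frac1Q\sum_{i:d_i\le\kappa_m}p_i .$$

The first term is at most $(1+1/Q)F(1/\kappa^*)$, because $\theta/\kappa_m\le(1+1/Q)\theta/\kappa^*$ and $(1-d_i/\kappa_m)^+\le(1-d_i/\kappa^*)^+$. The sum is at most $\rho(y)$ by Lemma 1(ii). Thus $\rho_m(y)\le(1+2/Q)\rho(y)$. □

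**THEOREM 4.** *(Near-Optimal Relaxation)* *For random right-hand sides and any compact $\Omega$, the linear system $\mathcal Z_R^{CR}$ given by*

$$\sum_{m\in I}\mu^m=1,\qquad\sum_{m\in I}y^m=y,\qquad(y^m,w^m,\mu^m)\in\mathcal M(\zeta^m),\quad\forall m\in I, \tag{9a}$$

$$\sum_{m\in I}\Big(\frac{\theta}{\kappa_m}\mu^m+\sum_kq^m_kw^m_k\Big)\le(1+\delta)\epsilon \tag{9b}$$

*is $(1+\delta)$-tight for $\rho$. Its size is $O(NT\delta^{-2}\log(2D/\theta))$.*

*If $\Omega$ is a polytope, the system can be built in time polynomial in the input length and $1/\delta$. Then (7) and (9), with $y=Ax$, form an exact MILP for (1), and every point of its relaxation satisfies $\operatorname{vex}\rho(y)\le(1+\delta)\epsilon$.*

*Proof.* Let $y\in Y$ and $\rho(y)\le\epsilon$. By Lemma 3, some $m$ has $\rho_m(y)\le(1+\delta)\epsilon$. Set $\mu^m=1$, $y^m=y$ and $w_k^m=\mathbb 1\{y\not\ge\zeta_k^m\}$, with the variables of the other indices equal to zero. By Lemma 2(i), this solves (9). The projection is convex, so it contains $\operatorname{conv}\operatorname{epi}\rho$.

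Conversely, take a solution of (9). Draw $m$ with probability $\mu^m$, and draw $\tau$ independently and uniformly from $(0,1)$. Obtain $\tilde y$ by applying Lemma 2(ii) to $(y^m/\mu^m,w^m/\mu^m,1)$. Then $\mathbb E\tilde y=y$, and Lemma 3 gives

$$\rho(\tilde y)\le\rho_m(\tilde y)\le\theta/\kappa_m+\sum_kq_k^m\mathbb 1\{w^m_k>\tau\mu^m\}.$$

By (9b), $\mathbb E\rho(\tilde y)\le(1+\delta)\epsilon$. This proves tightness.

There are $O(Q\log(2D/\theta))$ lists, each with at most $NQ$ scenarios, which gives the size. For a polytope, each coordinate of a scenario is the value of a linear program. Finally, (9) removes no feasible point, so adding it to (7) preserves exactness. □

Theorem 4 also covers uncertain probabilities, with a number of variables and constraints that is linear in $N$ for fixed $\delta$ and $D/\theta$. The next result shows the gain at a prescribed risk level.

**PROPOSITION 2.** *(Comparison with Mixing and Path Inequalities)* *Let $T\ge2$, $N\ge T+2$, $\epsilon=T/N$ and $\theta=1/N$. Let $B$ be the identity, $\Omega=[0,4T]^T$ and $\mathcal X=Y=[0,3T]^T$. Take the equally weighted samples $Te_1,\dots,Te_T$ and $N-T$ copies of $0$, and minimize $e^Ty$.*

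*(i) The optimal value is $2T$, and the bound from (9) is at least $2T-\delta T^2$. For $\delta=T^{-2}$ it is at least $2T-1$.*

*(ii) The relaxation of Ho-Nguyen et al. (2022), with any big-M constant $K\ge T$ and all mixing and path inequalities, has value at most $2$.*

*Proof.* On $Y$ we have $d_i=\min_t(y_t-\xi^0_{it})^+$, as for $\Omega=\mathbb R^T$. Both formulations therefore apply.

(i) We claim that

$$N\rho(y)+e^Ty/T\ge T+2,\qquad\forall y\in Y. \tag{10}$$

This is clear if $\rho(y)=1$. Otherwise $N\rho(y)=1/\kappa+\sum_i(1-d_i/\kappa)^+$ for some $\kappa>0$. Let $\underline y=\min_ty_t$.

Sample $t\le T$ has $d_t\le(y_t-T)^+$. Considering the cases $y_t\le T$, $T<y_t\le T+\kappa$ and $y_t>T+\kappa$ gives

$$(1-d_t/\kappa)^++y_t/T\ge1+\min\{\underline y,\kappa,T\}/T.$$

At least two further samples have distance $\underline y$. So the left side of (10) is at least

$$T+1/\kappa+2(1-\underline y/\kappa)^++\min\{\underline y,\kappa,T\}.$$

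If the minimum is $T$ or $\kappa$, this is at least $T+2$. Otherwise the expression is affine in $\underline y\in[0,\kappa]$ and is at least $T+2$ at both endpoints. This proves (10).

Inequality (10) also holds for $\operatorname{vex}\rho$. It gives $e^Ty\ge2T$ for feasible $y$, and $e^Ty\ge2T-\delta T^2$ on (9). The point $y=e+Te_1$ has $\rho(y)=T/N$ and cost $2T$.

(ii) In every row, the $(\lfloor\epsilon N\rfloor+1)$-th largest sample value is $0$. In our notation their relaxation therefore reads

$$\epsilon\kappa\ge\theta+e^Ts/N,\qquad K(1-w_i)\ge\kappa-s_i,\qquad e^Tw\le T,$$

$$y_t\ge\kappa,\qquad y_t-\kappa+s_t\ge T(1-w_t),$$

with $s\ge0$, $\kappa\ge0$ and $w\in[0,1]^N$. Only sample $t$ exceeds the quantile in row $t$. The path inequalities thus reduce to the last constraint, and the mixing inequalities reduce to $y_t\ge T(1-w_t)$.

All of these hold at $y=(2/T)e$, $\kappa=1/T$ and $s=0$, with $w_i=1-T^{-2}$ for $i\le T$ and $w_i=0$ otherwise. This point has cost $2$. □

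### 4.2. Random Technology Vector

Theorem 3 covers joint constraints with bounded integer decisions in the random terms. It retains the support and needs no infinitesimal perturbation of the inequalities. Continuous decisions may enter through the $\beta_t$, as with a knapsack whose capacity is also chosen. The theorem makes no claim for continuous decisions that multiply $\xi$.

## 5. Limits of Convexification

We first show that the risk level cannot be fixed in Theorem 2.

**PROPOSITION 3.** *(Fixed Risk Level)* *Let $k\ge2$, $N\ge2k$, $\epsilon=(k+\frac12)/N$ and $\theta=1/(4N)$. For each uncertainty type there is an instance with $T=\binom{2k}2$ random right-hand sides for which every linear extended formulation of $\operatorname{conv}\{y\in Y:\rho(y)\le\epsilon\}$ has at least $1.5^k$ inequalities.*

*Proof.* Index the rows by the edges of the complete graph on $2k$ vertices. For $i\le2k$, let $\xi_i^0$ be the incidence vector of the edges at vertex $i$. Let all other samples be $0$. Use equal weights, let $B$ be the identity, and let $Y=[\frac12,1]^T$. The support is either the sample set or $[0,1]^T$.

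Let $S(y)$ be the set of endpoints of the edges $t$ with $y_t<1$. The samples in $S(y)$ are unsafe, and every other sample is at distance at least $\frac12$ from the unsafe set. Lemma 1 with $\lambda=2$ gives

$$|S(y)|\le N\rho(y)\le|S(y)|+\tfrac12.$$

So $y$ is feasible exactly when $|S(y)|\le k$.

In the coordinates $z=2(e-y)$, the hull is generated by the edge sets that span at most $k$ vertices. Its face $e^Tz=\binom k2$ is generated by the $k$-cliques. For distinct $i,j\le k$, put $Z_{ij}=z_{\{i,j\}}$ and $Z_{ii}=\sum_{t\ni i}z_t/(k-1)$. Every subset of $\{1,\dots,k\}$ extends to a $k$-clique using the other vertices. This linear map therefore sends the face onto $\operatorname{conv}\{vv^T:v\in\{0,1\}^k\}$.

Every linear extended formulation of this last polytope has at least $1.5^k$ inequalities (Kaibel and Weltge 2015). □

The next result concerns the dependence on $\delta$ in Theorem 4. Its linearization of a square adapts a device of Matsui (1996).

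**PROPOSITION 4.** *(Accuracy)* *Unless P = NP, no algorithm builds a $(1+\delta)$-tight system for $\rho$, for all polytopes $\Omega$, in time polynomial in the input length and $\log(1/\delta)$. This holds even for one sample and one random right-hand side.*

*Proof.* We reduce from Partition, with positive integers $a_1,\dots,a_k$ of sum $\sigma$.

*Step 1. A polytope above a parabola.* For $u\in[0,1]^k$, put $X_j=\sum_{l>j}4^{-l}u_l\le4^{-j}/3$. Let $\mathcal H$ be the set of $(u,v,\alpha,\beta)$ with $u,v\in[0,1]^k$ and

$$\sum_ja_ju_j=\sigma/2,\qquad v_j\ge X_j-(1-u_j)4^{-j}/3,$$

$$\alpha=2+X_0,\qquad \beta=4+4X_0+\sum_j(16^{-j}u_j+2\cdot4^{-j}v_j).$$

It is a nonempty polytope, since $u=e/2$ and $v=e$ are admissible. We have

$$X_0^2=\sum_j(16^{-j}u_j^2+2\cdot4^{-j}u_jX_j),\qquad v_j\ge u_jv_j\ge u_jX_j-u_j(1-u_j)4^{-j}/3.$$

It follows that

$$\beta-\alpha^2\ge\tfrac13\sum_j16^{-j}u_j(1-u_j).$$

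In a yes-instance, a binary solution $u$ with $v_j=u_jX_j$ gives a point with $\beta=\alpha^2$. In a no-instance, rounding $u$ changes $\sum_ja_ju_j$ by at least $\frac12$, so some $j$ has $\min\{u_j,1-u_j\}\ge1/(2\sigma)$. Then $\beta-\alpha^2\ge\gamma:=16^{-k}/(12\sigma)$ throughout $\mathcal H$.

Let $Y=[\frac32,\frac53]$, $s=2-y$, and $\Gamma(y)=\max_{\mathcal H}(2\alpha-s\beta)$. In a yes-instance, choosing $s=1/\alpha$ gives a point $y\in Y$ with $\Gamma(y)\ge1/s$. In a no-instance, $\Gamma(y)\le1/s-\gamma s$ whenever $s>0$.

*Step 2. The support.* Write $\mathcal H=\{\nu\ge0:H\nu\le f\}$. Define $c$ and $c'$ by $c^T\nu=2\alpha-2\beta$ and $c'^T\nu=\beta$. On $\mathcal H$, the first is nonpositive and the second is nonnegative. By duality,

$$\Gamma(y)=\min\{f^T\pi:\ \pi\ge0,\ H^T\pi\ge c+yc'\}.$$

By Cramer's rule, we can compute a bound $K$ on $e^T\pi$ over the basic solutions for $y\in[0,2]$. Put $\theta=K+3$ and

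$$\Omega=\{\xi=(\xi_1,\xi_2,\xi_3,\pi)\ge0:\ \xi_2\le1,\ H^T\pi\ge\xi_2c+\xi_1c',\ \theta f^T\pi\le e^T\xi\le4\theta\}.$$

The only sample is $0\in\Omega$, and the only row is $y\ge\xi_1$. Thus $\rho(y)=\min\{1,\theta/d(y)\}$, where $d(y)$ is the distance from $0$ to the unsafe set.

*Step 3. The gap.* Every unsafe $\xi$ satisfies, for all $\nu\in\mathcal H$,

$$f^T\pi\ge\xi_2c^T\nu+\xi_1c'^T\nu\ge c^T\nu+yc'^T\nu.$$

So $d(y)\ge\theta\Gamma(y)$. In a yes-instance, some $y\in Y$ therefore has $\rho(y)\le2-y$.

In a no-instance, fix $y\in Y$ and take $\xi_1$ slightly above $y$. Take $\xi_2=1$ and an optimal basic $\pi$ for $\Gamma(\xi_1)$. Since $\xi_1+\xi_2+e^T\pi\le\theta$ and $\Gamma(\xi_1)<4$, we can choose $\xi_3\ge0$ so that $e^T\xi=\theta\max\{\Gamma(\xi_1),1\}$, and this point lies in $\Omega$. Letting $\xi_1\downarrow y$ gives $d(y)\le\theta(1/s-\gamma s)$. Hence

$$\rho(y)\ge\frac{s}{1-\gamma s^2}\ge(1+\gamma/9)(2-y),\qquad\forall y\in Y.$$

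With $\delta=\gamma/10$, a $(1+\delta)$-tight system contains a point with $y+\epsilon\le2$ exactly in yes-instances. Since $\log(1/\delta)$ is polynomial in the input length, linear programming would decide Partition. □

The last result uses a covering reduction of the kind known for minimizing the number of unsatisfied inequalities (Amaldi and Kann 1998).

**PROPOSITION 5.** *(Random Technology Vector)* *Fix $\gamma\ge1$. Unless P = NP, no polynomial-time algorithm builds a $\gamma$-tight system for $\rho(x)$ on a box for the individual constraint $\xi^Tx\ge0$. This holds for each uncertainty type.*

*Proof.* Take a Hitting Set instance with nonempty subsets of $\{1,\dots,M\}$ and optimal value $k^*\ge1$. Let $x=(x_0,\dots,x_M)$ range over $\{1\}\times[0,1]^M$.

For each set $S$, include $M+1$ copies of the sample $(-\frac12,\mathbb 1_S)$. For each element $m$, include the sample $(\frac1{4M},-e_m)$. Use equal weights and $\theta=1/(4MN)$. The support is either the sample set or $[-1,1]^{M+1}$.

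The indicator vector of an optimal hitting set violates exactly $k^*$ samples. All other samples have slack at least $1/(4M)$. Since $\|x\|_\infty=1$, they are at least that far from the unsafe set. Lemma 1 with $\lambda=4M$ gives $\rho(x)\le(k^*+1)/N$.

Conversely, any $x$ that violates a set sample violates at least $M+1$ samples. For any other $x$, the set $\{m\ge1:x_m>1/(4M)\}$ is a hitting set, and each of its elements gives a violated sample. Hence $k^*\le N\min\rho\le2k^*$.

Minimizing $\epsilon$ over a $\gamma$-tight system would thus estimate $k^*$ within a factor $2\gamma$. Estimating the optimal value of Hitting Set, or equivalently Set Cover, within any constant factor is NP-hard (Dinur and Steurer 2014). □

## 6. Conclusion

For random right-hand sides, the convex envelope of the worst-case violation probability has a polynomial-size linear description under uncertain probabilities. Over a polytope it has a fully polynomial approximation scheme. Both relaxations fit into exact MILP formulations that retain the support.

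The systems are large: (4) has size $O(N^4)$ in the worst case, and we have not tested them computationally. It also remains open whether the exact envelope can be computed in polynomial time when $\Omega$ is a box, since Proposition 4 uses a general polytope.
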